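# A Short Proof of the Tight Guarantee for Gradual SDN Upgrades

Claude

*Autonomous unpublished manuscript*

**Abstract**—An Internet service provider (ISP) that moves to software-defined networking (SDN) must divide one budget among routers and time periods. Poularakis, Iosifidis, Smaragdakis, and Tassiulas showed that the maximum programmable traffic can be approximated within $1-1/e-\epsilon$, and by a second method within $1/(2+\epsilon)$, for any number of periods. Their proof invokes general results on submodular maximization under matroid and knapsack constraints. In this paper, we give a short, self-contained proof in the same model, with nonnegative traffic rates, nonnegative additive costs, and a single budget. We observe that the matroid constraint can be ignored and then restored without loss. We then analyze the known greedy algorithm with pair enumeration by one counting argument and one induction. The result is a deterministic polynomial-time $(1-1/e)$-approximation, which implies both guarantees.

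**Index Terms**—Software-defined networks, upgrade scheduling, maximum coverage, greedy algorithms.

## I. INTRODUCTION

### Motivation

Replacing the routers of a backbone network takes years. An early upgrade makes the flows through a router programmable for longer, while a late one may be cheaper. Poularakis *et al.* [1] formalized this tradeoff as the programmable traffic maximization (PTM) problem. Their main theorem [1, Theorem 3] states that, for every $\epsilon>0$ and any number of periods, PTM has a $(1-1/e-\epsilon)$-approximation algorithm and a $1/(2+\epsilon)$-approximation algorithm.

Their proof treats the budget as a knapsack constraint, and the rule that no router is upgraded twice as a matroid constraint. Handling the two together takes substantial machinery. The first ratio comes from the relaxation and randomized rounding framework of [2]. The second combines a reduction from knapsacks to partition matroids [3] with local search over several matroids [4].

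A small example shows why this machinery can be avoided. Suppose that an algorithm schedules a router for year 3 and afterwards schedules it for year 1 as well. The schedule is infeasible, but canceling the year-3 order repairs it and loses no programmable traffic. Thus, *an algorithm only needs to respect the budget, and repeated upgrades can be removed at the end.*

### Methodology and Contributions

We view PTM as a coverage problem in which each flow is counted once per period, and we prove the approximation bound from first principles. The contributions are the following.

- *Removing the Matroid.* For any number of periods, PTM reduces without loss to budgeted maximum coverage [5]. In [1], this connection is made only for a single period.
- *A Shorter Greedy Analysis.* The coverage algorithm that we use is due to Feldman, Nutov, and Shoham [6] and to Kulik, Schwartz, and Shachnai [7]. We shorten its analysis by looking at the three costliest upgrades of an optimal policy. Two of them start the greedy run, and the third is given up to leave room in the budget. No case distinction about the run is needed.
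- *The Guarantee without $\epsilon$.* For nonnegative rates, nonnegative additive costs, and a single budget, one deterministic polynomial-time algorithm attains $1-1/e$. This gives both parts of [1, Theorem 3].

Section II states the problem. Sections III and IV contain the entire proof, which relies on no outside result. Section V compares it with earlier proofs and credits the ideas taken from them, and Section VI concludes.

## II. MODEL AND PROBLEM FORMULATION

We use the model of [1]. There is a set $\mathcal N$ of $N$ nodes, a set $\mathcal F$ of flows, and a set $\mathcal T=\{1,\dots,T\}$ of periods. Flow $f$ visits the nodes in $\mathcal N_f\subseteq\mathcal N$ and has rate $\lambda_{tf}\ge0$ in period $t$. Upgrading node $n$ in period $t$ costs $b_{tn}\ge0$, and the budget is $B\ge0$. These numbers are rational and are listed in the input. In [1], rates rise and costs fall over time, but we need neither assumption.

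A *policy* $\mathbf x$ has $x_{tn}=1$ if node $n$ is upgraded in period $t$, and $x_{tn}=0$ otherwise. It is *feasible* if

$$\sum_{t\in\mathcal T}\sum_{n\in\mathcal N}b_{tn}x_{tn}\le B \tag{1}$$

and

$$\sum_{t\in\mathcal T}x_{tn}\le1,\qquad\forall n\in\mathcal N. \tag{2}$$

A flow is programmable from the first period in which one of its nodes is upgraded. The total programmable traffic is therefore

$$J_1(\mathbf x)=\sum_{t\in\mathcal T}\sum_{f\in\mathcal F}\lambda_{tf}\,\mathbf 1_{\{\sum_{n\in\mathcal N_f}\sum_{t'\le t}x_{t'n}\ge1\}}. \tag{3}$$

The *PTM problem* is to maximize $J_1$ over feasible policies. We write $\mathrm{OPT}$ for the maximum value.

## III. THE PTM PROBLEM AS A COVERAGE PROBLEM

In this section, we remove constraint (2). Call a pair $g=(t,n)$ an *upgrade*, of cost $b(g)=b_{tn}$. Call a pair $(t',f)$ a *demand*, of weight $\lambda_{t'f}$. The upgrade $(t,n)$ *covers* the demand $(t',f)$ if $t\le t'$ and $n\in\mathcal N_f$.

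For a set $X$ of upgrades, let $b(X)$ be its total cost, and let $H(X)$ be the total weight of the demands covered by at least one of its members. Adding upgrades cannot decrease $H$. By (3), if $X$ is the set of upgrades made by a policy $\mathbf x$, then $H(X)=J_1(\mathbf x)$.

**Lemma 1:** *Let $X$ be any set of upgrades with $b(X)\le B$. Keeping only the earliest upgrade of each node that appears in $X$ gives a feasible policy $\mathbf x$ with $J_1(\mathbf x)=H(X)$.*

*Proof:* The policy satisfies (2) by construction, and it satisfies (1) because costs are nonnegative. Every demand covered by a deleted upgrade is also covered by the earliest upgrade of the same node. ∎

## IV. A TIGHT APPROXIMATION FOR ANY NUMBER OF PERIODS

In this section, we prove the following theorem.

**Theorem 1:** *For the PTM problem of Section II, with any number of periods, there is a deterministic polynomial-time algorithm that returns a feasible policy $\mathbf x$ with*

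$$J_1(\mathbf x)\ge(1-1/e)\,\mathrm{OPT}.$$

Since $1-1/e>1/2$, this algorithm achieves both $1-1/e-\epsilon$ and $1/(2+\epsilon)$ for every $\epsilon>0$. Hence Theorem 1 contains [1, Theorem 3].

The procedure is given in Algorithm 1, where $\Delta(g\mid X)=H(X\cup\{g\})-H(X)$ is the gain of upgrade $g$. Ties are broken by any fixed rule.

---

**Algorithm 1** Greedy With Pair Enumeration and Cancellation

1. **for** every set $Y$ of at most two upgrades with $b(Y)\le B$ **do**
2. &emsp; $X\leftarrow Y$;
3. &emsp; **while** some $g$ has $b(X)+b(g)\le B$ and $\Delta(g\mid X)>0$ **do**
4. &emsp;&emsp; add to $X$ such a $g$ with the smallest ratio $b(g)/\Delta(g\mid X)$;
5. &emsp; record $X$;
6. Choose a recorded set $X$ with the largest $H(X)$;
7. **return** the policy that keeps the earliest upgrade of each node in $X$.

---

Each starting set $Y$, called a *seed*, is extended greedily within the budget (lines 2–4). Constraint (2) is enforced only in line 7. There are $O((NT)^2)$ seeds, each run adds at most $NT$ upgrades, and each step examines $NT$ candidates. The algorithm thus evaluates $H$ only $O((NT)^4)$ times and runs in polynomial time.

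The next lemma identifies a good seed.

**Lemma 2:** *Any set $O$ of at least three upgrades can be partitioned into a pair $Y$, a single upgrade $r$, and a possibly empty set $Z$ such that, with $p=H(O)-H(Y\cup Z)\ge0$,*

$$H(Y)\ge2p\qquad\text{and}\qquad b(z)\le b(r),\quad\forall z\in Z. \tag{4}$$

*Proof:* Call a demand *private* to $g\in O$ if $g$ is the only member of $O$ that covers it. Among three costliest members of $O$, let $r$ be one whose private demands have the least total weight, and let $Y$ be the other two. The remaining members form $Z$, and each costs at most $b(r)$. Deleting $r$ from $O$ uncovers exactly its private demands, so these weigh $p$. The private demands of the two members of $Y$ form two disjoint sets, each of weight at least $p$. ∎

*Proof of Theorem 1:* Every recorded set respects the budget. By Lemma 1, it suffices to show that one of them has value at least $(1-1/e)\,\mathrm{OPT}$.

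Let $O$ be the set of upgrades of an optimal policy. If $|O|\le2$, then $O$ is a seed and we are done. Otherwise, take $Y,r,Z,p$ from Lemma 2. Let $Y=X_0\subset X_1\subset\dots\subset X_k$ be the complete run from the seed $Y$, and put

$$d_i=H(Y\cup Z)-H(X_i)=\mathrm{OPT}-p-H(X_i).$$

By (4), we have $0\le d_0\le\mathrm{OPT}-3p$. Suppose that $H(X_k)<(1-1/e)\,\mathrm{OPT}$. Since $e<3$, every $i\le k$ then satisfies

$$d_i>\frac{\mathrm{OPT}}{e}-p\ \ge\ \frac{\mathrm{OPT}-3p}{e}\ \ge\ \frac{d_0}{e}\ \ge\ 0. \tag{5}$$

We show that the run cannot stop, using the invariant

$$b(X_i)\le b(Y)+b(Z)\ln\frac{d_0}{d_i}. \tag{6}$$

It holds for $i=0$. Assume that it holds for some $i\le k$. By (5), the logarithm is less than 1, so every $z\in Z$ is affordable:

$$b(X_i)+b(z)\le b(Y)+b(Z)+b(r)=b(O)\le B.$$

Since $Y\subseteq X_i$, each demand covered by $Y\cup Z$ but not by $X_i$ is covered by some $z\in Z$. Hence

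$$\sum_{z\in Z}\Delta(z\mid X_i)\ge d_i>0. \tag{7}$$

Some $z$ therefore passes the test in line 3, and so $i<k$.

Let $g$ be the upgrade added next, and let $q=b(g)/(d_i-d_{i+1})$ be its ratio. Every $z\in Z$ satisfies $q\,\Delta(z\mid X_i)\le b(z)$. This follows from line 4 if $z$ has positive gain, and is trivial otherwise. Summing over $Z$ and using (7) gives $q\,d_i\le b(Z)$. Since $1-u\le\ln(1/u)$ for $u>0$,

$$b(g)=q\,(d_i-d_{i+1})\le b(Z)\Big(1-\frac{d_{i+1}}{d_i}\Big)\le b(Z)\ln\frac{d_i}{d_{i+1}}.$$

Adding this to (6) gives (6) for $i+1$.

By induction, (6) holds for $i=k$. But we have shown that (6) forces $i<k$, a contradiction. ∎

## V. RELATED WORK

Table I lists the closest results and the tools used to prove them.

**TABLE I**
**RELATED GUARANTEES AND THEIR PROOFS**

| Reference | Problem | Ratio | Main tools |
|---|---|---|---|
| [1, Thm. 1] | PTM, $T=1$ | $1-1/e$ | Cites [5] |
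| [1, Thm. 3] | PTM, any $T$ | $1-1/e-\epsilon$ | Submodularity; cites [2] |
| [1, Thm. 3] | PTM, any $T$ | $1/(2+\epsilon)$ | Submodularity; cites [3], [4] |
| [5], [9] | Budget constraint only | $1-1/e$ | Triples as seeds; optimum ordered by marginal gain |
| [7] | Budget constraint only | $1-1/e$ | Pairs as seeds; differential inequalities |
| [6] | Budget constraint only | $1-1/e$ | Most valuable pair; first optimal element that stops fitting |
| This work | PTM, any $T$ | $1-1/e$ | Cancellation; three costliest upgrades; one invariant |

*SDN Upgrading:* The model and the set function $H$ come from [1]. That paper also extends its one-period algorithm to $T$ periods at a loss of order $\log T$ [1, Theorem 2], which Theorem 1 removes. It further shows that PTM contains maximum coverage. By Feige's theorem [8], no polynomial-time algorithm for maximum coverage has a constant ratio above $1-1/e$ unless P = NP, so Theorem 1 is tight in this sense. Lemma 1 is elementary, but we are not aware of an earlier use of it for PTM.

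*Greedy With Enumeration:* Khuller, Moss, and Naor [5] obtained $1-1/e$ for budgeted maximum coverage by enumerating triples. Sviridenko [9] extended this to monotone submodular functions, and [6] and [7] showed independently that pairs suffice. Lines 1–6 of Algorithm 1 are the algorithm of [6], [7]. Given Lemma 1, Theorem 1 also follows by citing any of these four papers. Section IV proves the bound directly instead.

*The Closest Proof:* The shortest earlier analysis known to us is [6, Lemmas 4–6], and we follow its plan of letting a seed pair pay for one discarded element. There, the seed is the most valuable pair in the optimum, and the discarded element is the first optimal element that stops fitting during the run. Two of the lemmas split according to whether such an element exists, and a submodularity calculation bounds its value. Our Lemma 2 chooses the seed and the discarded element together, before the run. This removes the stopping index and both case splits, and it replaces the calculation by the disjointness of private demands. This saving is modest compared with that of Lemma 1, which removes all dependence on [2]–[4].

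*Other Borrowed Ideas:* Setting aside a costliest optimal element so that the others remain affordable appears in [6], [7], and [10]. Dropping the least valuable of a few large items is a familiar device in approximation schemes for packing problems. Inequality (6) is the standard logarithmic invariant of greedy coverage (see, e.g., [11]), applied to the target $Y\cup Z$.

*Faster Algorithms:* Since $H$ is a weighted coverage function, Lemma 1 transfers any algorithm for monotone submodular maximization under one budget to PTM. With $O((NT)^2)$ evaluations of $H$, the algorithm of [10] gives the ratio $1/2$. The recent algorithm of Jiang *et al.* [12] gives $1-1/e$ within the same bound, by a considerably longer analysis.

## VI. CONCLUSION

We gave a self-contained proof that programmable traffic under a single budget, with nonnegative rates and nonnegative additive costs, can be approximated within $1-1/e$ for any number of periods. This implies both guarantees of the main theorem of [1]. The time dimension adds no difficulty because an earlier upgrade of a node covers everything that a later one does. What remains is a coverage problem, which one counting argument and one greedy invariant settle.

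## REFERENCES

[1] K. Poularakis, G. Iosifidis, G. Smaragdakis, and L. Tassiulas, "Optimizing gradual SDN upgrades in ISP networks," *IEEE/ACM Trans. Netw.*, vol. 27, no. 1, 2019, doi: 10.1109/TNET.2018.2890248.

[2] C. Chekuri, J. Vondrák, and R. Zenklusen, "Dependent randomized rounding via exchange properties of combinatorial structures," in *Proc. FOCS*, 2010, pp. 575–584.

[3] A. Gupta, V. Nagarajan, and R. Ravi, "Robust and maxmin optimization under matroid and knapsack uncertainty sets," *ACM Trans. Algorithms*, vol. 12, no. 1, Art. 10, 2016.

[4] J. Lee, M. Sviridenko, and J. Vondrák, "Submodular maximization over multiple matroids via generalized exchange properties," *Math. Oper. Res.*, vol. 35, no. 4, pp. 795–806, 2010.

[5] S. Khuller, A. Moss, and J. Naor, "The budgeted maximum coverage problem," *Inf. Process. Lett.*, vol. 70, no. 1, pp. 39–45, 1999.

[6] M. Feldman, Z. Nutov, and E. Shoham, "Practical budgeted submodular maximization," arXiv:2007.04937, 2020.

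[7] A. Kulik, R. Schwartz, and H. Shachnai, "A refined analysis of submodular greedy," arXiv:2102.12879, 2021.

[8] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, pp. 634–652, 1998.

[9] M. Sviridenko, "A note on maximizing a submodular set function subject to a knapsack constraint," *Oper. Res. Lett.*, vol. 32, no. 1, pp. 41–43, 2004.

[10] D. Avdiukhin, G. Yaroslavtsev, and S. Zhou, "'Bring your own greedy'+max: Near-optimal 1/2-approximations for submodular knapsack," arXiv:1910.05646, 2019.

[11] N. E. Young, "MaxCoverageByGreedy," course notes for CS 260, Univ. of California, Riverside, 2004.

[12] Z. Jiang, S. Chen, H. Zhang, W. Yang, and S. Chen, "Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization," arXiv:2612.21633, 2026.
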